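# The ELBO Identifies the Metric Structure of Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic distances in a latent space are known to be identifiable when the decoders are injective and describe exactly the same manifold. Trained models need not meet either condition. We show that the training objective of a variational autoencoder can replace both. Suppose the data come from a manifold, the encoder is Gaussian, the decoder noise is $\sigma$, and the ELBO is within $\Delta$ of its information-theoretic limit. For typical pairs of observations, the latent geodesic distance then equals the true one up to $O(\Delta/\sigma+\sigma)$, plus terms for decoder roughness and miscalibrated uncertainty. Both extra terms can be removed after training, so that $\Delta=o(\sigma)$ alone identifies the distances. The prior, the architecture and the latent dimension are arbitrary. The threshold is sharp: $\Delta=O(\sigma^2)$ is attainable on every closed manifold, while $\Delta=O(\sigma)$ permits arbitrarily wrong distances. We also give a finite-sample guarantee.

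## 1. Introduction

Scientists who inspect a learned representation mostly ask which observations are close and which are far apart. The answer is only useful if it survives retraining. Syrota et al. (2025) observed that it can do so even though latent coordinates are not identifiable: two injective immersions with the same image induce isometric pullback metrics.

Their experiments go further than their theorem. They find that geodesic distances are comparatively stable across retrained variational autoencoders (VAEs). These decoders need not be injective, their latent dimension is not matched to the data, and no two runs learn the same distribution. The authors list injectivity and overparametrization as open issues.

A continuity argument cannot close this gap. A decoder can tear the data manifold and store the pieces far apart in latent space. This changes the distances arbitrarily and costs almost no likelihood.

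**In this paper**, we show that the evidence lower bound (ELBO) detects such defects. Near a tear, the exact posterior has one mode on each piece, and a Gaussian encoder cannot represent it. The affected observations form a layer of width $\sigma$, which suggests that a tear costs ELBO of order $\sigma$. We prove that below this cost, typical geodesics of the data manifold lift to latent paths of almost the same length. No property of the trained networks has to be assumed in advance.

## 2. Background and notation

**Data.** Let $\mathcal M\subset\mathbb R^D$ be a manifold of dimension $d\ge2$ with geodesic distance $d_{\mathcal M}$. Write $h(y)=\operatorname{dist}(y,\mathcal M)$, and let $\pi y$ be a measurable choice of nearest point of $\mathcal M$. We observe
$$X=Y+s\xi,\qquad Y\sim\rho_0\text{ on }\mathcal M,\qquad \xi\sim N(0,I_D)\text{ independent of }Y.$$
We treat noise-free data ($s=0$) and data whose noise matches the decoder ($s=\sigma$) together. In the first case put $\mathcal X=\mathcal M$, and in the second put $\mathcal X=\mathbb R^D$. Let $k=\dim\mathcal X$, and let $\rho$ be the density of $X$ on $\mathcal X$.

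**A VAE** consists of a probability measure $P_Z$ on some $\mathbb R^n$, a measurable decoder $f:\mathbb R^n\to\mathbb R^D$, and a measurable encoder $x\mapsto q_x=N(m_x,S_x)$ with $S_x$ positive definite. Up to an additive constant, its negative ELBO is
$$\ell(x)=\mathrm{KL}(q_x\|P_Z)+\frac{\mathbb E_{q_x}|x-f|^2}{2\sigma^2}+\frac k2\log(2\pi\sigma^2).$$

**The deficit** of the VAE is
$$\Delta=\mathbb E[\ell(X)+\log\rho(X)].$$
For $s=\sigma$, this is the KL divergence from the data to the model plus the inference gap. For $s=0$, it is the excess over the Shannon lower bound of rate–distortion theory (Berger, 1971). In both cases $\Delta\ge-O(\sigma^2)$, as shown in Appendix B.1.

**Pullback distances** measure a latent path by the length of its decoding. In practice one also penalizes regions that the data do not support (Arvanitidis et al., 2018, 2021; Hauberg, 2018). We do this with a 1-Lipschitz *uncertainty* $u:\mathbb R^D\to[0,1]$ and a constant $\kappa$:
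$$\operatorname{Len}(\mathsf c)=\int_0^1\big(1+\kappa u(\mathsf c(t))\big)\,|\dot{\mathsf c}(t)|\,dt.$$
For locally Lipschitz $f$, let $d_f(z,z')$ be the infimum of $\operatorname{Len}(f(z_t))$ over Lipschitz paths $z_t$ from $z$ to $z'$. This is the geodesic distance of Syrota et al. for the observation metric $(1+\kappa u)^2I$.

**The averaged decoder** $\bar f(q)=\mathbb E_qf$ decodes the whole Gaussian returned by the encoder. Let $d_{\bar f}(q,q')$ be the infimum of $\operatorname{Len}(\bar f(q_t))$ over continuous paths of Gaussians from $q$ to $q'$ along which $\bar f(q_t)$ is defined and absolutely continuous.

## 3. Problem statement

### 3.1 Assumptions on the data

For some $\tau\in(0,1]$ and $\Lambda\ge1$, we assume:

- **A1.** $\mathcal M$ is smooth, connected, without boundary and closed in $\mathbb R^D$, and has reach at least $\tau$.
- **A2.** $d_{\mathcal M}(y,y')\le\Lambda|y-y'|$, and each Euclidean ball of radius $t$ meets $\mathcal M$ in volume at most $\Lambda t^d$.
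- **A3.** $\rho_0$ is smooth and positive, and $\mathbb E|\log\rho(X)|<\infty$.

Two families of examples are:

- **(C)** any compact connected manifold without boundary, with a smooth positive density;
- **(G)** the law of $f_0(Z)$, where $Z\sim N(0,I_d)$ and $f_0$ is bi-Lipschitz with bounded derivatives of every positive order.

We fix $\kappa\ge4\Lambda/\tau$.

### 3.2 Approximate identifiability of distances

Let $(Y,X)$ and $(Y',X')$ be independent observations, with independently drawn codes $Z\sim q_X$ and $Z'\sim q_{X'}$. For a compact set $K\subset\mathcal M$, put
$$\operatorname{err}_K(d_f)=\mathbb E\Big[1_{\{Y,Y'\in K\}}\min\big\{1,\,|d_f(Z,Z')-d_{\mathcal M}(Y,Y')|\big\}\Big].$$
Define $\operatorname{err}_K(d_{\bar f})$ in the same way from $d_{\bar f}(q_X,q_{X'})$, using outer expectation if necessary. In case (C) we take $K=\mathcal M$.

**Problem 1.** How well must a VAE be trained for these errors to be small, whatever its networks look like?

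Two models with small error agree with each other on typical pairs, even if their latent spaces have different dimensions.

Our bounds use two further quantities. The **roughness** $W$ measures how much the Jacobian varies within one posterior:
$$w(x)^2=\sigma^{-2}\,\mathbb E_{q_x}\big\|(\mathrm df-\mathbb E_{q_x}\mathrm df)S_x^{1/2}\big\|_F^2,\qquad W^2=\mathbb E\,w(X)^2.$$
It can be estimated from Jacobian–vector products. The **calibration error** of $u$ is
$$\eta=\mathbb E\,u(Y)+\sup_y\big(\min\{1,h(y)\}-u(y)\big)_+,$$
where $y$ ranges over the image of the decoder in use, $f$ or $\bar f$. If $f$ has image $\mathcal M$, as in Syrota et al., then $u=0$ gives $\eta=0$.

## 4. Main results

**Strategy.** We place observations at spacing comparable to $\sigma$ along a true geodesic. A small deficit forces their posteriors to overlap, and it forces their reconstructions to be accurate far below the noise level. We then join consecutive posteriors and add up the lengths. Proof sketches appear here, and complete proofs are in Appendix B.

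### 4.1 Identifiability via the ELBO

The constants $C$ in Theorems 1, 2 and 4 depend only on $\mathcal M,\rho_0,K$ and $\kappa$. They do not depend on $\sigma$, $u$, the VAE or its latent dimension.

**Theorem 1.** Every VAE with a locally Lipschitz decoder satisfies
$$\operatorname{err}_K(d_f)\le C\Big(\frac{\Delta_+}\sigma+\sigma+W+\eta\Big).$$

*Proof sketch.* Call an observation good if the model nearly matches its density and the encoder nearly matches its posterior. The bad observations have probability $O(\Delta_++\sigma^2)$. A chain of $O(1/\sigma)$ points on a random geodesic therefore usually avoids them. Consecutive Gaussians on a good chain overlap, and their log-ratio is nearly affine. Their covariances are thus close, and transporting one to the next decodes to an almost straight segment.

Averaging the decoder removes every regularity requirement.

**Theorem 2.** Every VAE satisfies
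$$\operatorname{err}_K(d_{\bar f})\le C\Big(\frac{\Delta_+}\sigma+\sigma\Big)^{1/3}+C\eta.$$

*Proof sketch.* Use a finer chain, and join consecutive Gaussians by their normalized geometric means.

The uncertainty can be read off the model itself. Following Chazal et al. (2011), set
$$u(y)=\min\Big\{1,\ \inf\big\{t:P_Z(|f-y|\le t)\ge\sqrt\sigma\big\}\Big\}.\tag{1}$$

**Corollary 3.** Take any sequence of VAEs with $\sigma\to0$ and $\Delta=o(\sigma)$, and use (1). Then
$$d_{\bar f}(q_X,q_{X'})-d_{\mathcal M}(Y,Y')\to0\quad\text{in probability.}$$
If the decoders are locally Lipschitz and $W\to0$, the same holds for $d_f(Z,Z')$.

### 4.2 Identifiability from finite data

Let $\Theta$ be a finite set of VAEs with locally Lipschitz decoders and common noise $\sigma$. For example, $\Theta$ may contain all floating-point weights of one architecture.

**Theorem 4.** Let $\hat\theta$ minimize $\sum_{i=1}^N[\ell_\theta(X_i)+w_\theta(X_i)^2]$ over $\Theta$, for independent observations $X_i$. Then
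$$\mathbb E\operatorname{err}_K(d_{f_{\hat\theta}})\le C\Big(\sigma+\frac{\min_\Theta(\Delta_\theta+W_\theta^2)_+}{\sigma}+\frac{\log|\Theta|}{N\sigma}+\mathbb E\eta\Big).$$
The uncertainty may depend on the sample.

Suppose $\sigma^2=\log|\Theta|/N$ and the class contains a model with $\Delta+W^2=O(\sigma^2)$. The error is then $O(\sqrt{\log|\Theta|/N}+\mathbb E\eta)$.

### 4.3 The threshold is sharp

The hypothesis of Corollary 3 can be met with a full power of $\sigma$ to spare.

**Proposition 5.** In cases (C) and (G), and for both values of $s$, there are VAEs with $\Delta=O(\sigma^2)$ and $W=O(\sigma)$. In case (C), the encoder can be isotropic. In case (G), the prior can be $N(0,I_n)$ for any $n\ge d$.

In these cases, $\Delta$ therefore equals the distance from the best achievable ELBO, up to $O(\sigma^2)$.

**Proposition 6.** The following hold for both values of $s$ as $\sigma\to0$.

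1. *Tears.* For all data of type (C), there are VAEs with $\Delta=O(\sigma)$ and $W=O(\sigma)$ for which both distances exceed any prescribed constant on a fixed positive fraction of pairs, for every $u$. Their deficit is only $O(\sigma^2)$ if the exact log-likelihood replaces the ELBO.
2. *Wrinkles.* There are data and VAEs with $\Delta,\eta=O(\sigma^2)$ for which $\operatorname{err}_K(d_f)$ stays bounded away from zero.
3. *Shortcuts.* There are data and VAEs with $\Delta=O(\sigma^2)$ and $W=O(\sigma)$ for which, with $u=0$, $\operatorname{err}_K(d_f)$ stays bounded away from zero.

### 4.4 Main takeaways

- An ELBO deficit of $o(\sigma)$ identifies latent distances, and a deficit of $O(\sigma)$ does not.
- Injectivity, full rank, equal images and a matched latent dimension are all unnecessary.
- The same statement is false for the likelihood. The guarantee comes from restricting the encoder to be Gaussian.
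- For the unaveraged decoder, neither the roughness nor the calibration term can be dropped.

## 5. Relations to existing work

**Exact identifiability.** Syrota et al. (2025), building on Xi and Bloem-Reddy (2023), is the closest earlier work. Kivva et al. (2022) weaken injectivity for piecewise affine decoders with Gaussian mixture priors. These results compare models with identical distributions.

**Approximate identifiability.** Nielsen et al. (2025) show that closeness in KL need not imply similar representations in softmax models. Buchholz and Schölkopf (2024) and Nelson et al. (2026) give positive results whose errors are controlled by how far the decoder is from a local isometry. Our bounds require no such closeness and allow curved data.

**The geometry of the ELBO.** Rolínek et al. (2019), Nakagawa et al. (2021), Reizinger et al. (2022) and Chadebec and Allassonnière (2022) relate the encoder covariance to the local geometry of the decoder. These analyses are local and do not bound distances between faraway codes. Tears were observed by Falorsi et al. (2018). Proposition 5 quantifies a small-noise construction in the style of Dai and Wipf (2019).

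**Tight encoders.** Shekhovtsov et al. (2022) characterize exponential-family VAEs with zero inference gap and prove stability on finite spaces. Our comparison of posterior log-ratios in Lemma B.5 is a local, quantitative use of the same structure.

**Direct estimators** of $d_{\mathcal M}$ are well understood (Aamari et al., 2023). Our question is whether the distances inside a trained latent space are correct.

## 6. Weaknesses and open questions

**The guarantee is conditional.** We do not show that gradient training reaches $\Delta=o(\sigma)$. This may be impossible in a restricted class, such as diagonal encoders with a fixed Gaussian prior. Evaluating $\Delta$ also requires the data entropy, although differences between runs do not.

**Typical pairs only.** The bounds hold on average, and their constants may grow exponentially with $d$. We prove that the threshold is sharp, but make no such claim for the exponents below it.

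**Calibration may dominate.** For noise-free data of type (C), the distance to the nearest training point gives $\mathbb E\eta=O(N^{-1/d})$. Whether decoder ensembles do better is open.

## 7. Conclusion

The variational gap is usually regarded as the price of tractable inference. It also prevents a well-trained model from tearing the data manifold. As a result, latent distances can be identified from the value of the training objective, without restricting the decoder.

## Appendix A. Standard tools

**F1. Reach** (Federer, 1959, Theorems 4.8 and 4.18). For $t<\tau$, the projection $\pi$ is $\tau/(\tau-t)$-Lipschitz on $\{h\le t\}$, and $\nabla(h^2/2)(y)=y-\pi y$ there. It is also smooth there, since $\mathcal M$ is smooth. For $y,y'\in\mathcal M$, the component of $y'-y$ normal at $y$ has length at most $|y'-y|^2/2\tau$.

Consequently the second fundamental form is bounded by $1/\tau$. There is also a radius $\varrho=c\tau$ such that, within distance $2\varrho$ of any of its points, $\mathcal M$ is the graph of a map $\psi$ over the tangent space, with $|\psi(t)|\le C|t|^2$ and $\|\mathrm d\psi(t)\|\le C|t|$.

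**F2. Geodesics.** The geodesic flow preserves the Liouville measure on the unit tangent bundle. If the curvature is bounded, the volume element in polar coordinates is at most $CL^{d-1}dL\,d\nu$ at bounded radii $L$ before the cut locus.

**F3. Divergences.** Let $H^2(q,p)=\int(\sqrt q-\sqrt p)^2$ and $\mathrm{KL}=\mathrm{KL}(q\|p)$. Then $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$, and
$$\mathbb E_q\Big|\log\frac{dq}{dp}\Big|\le\mathrm{KL}+\sqrt{2\mathrm{KL}},\qquad \mathbb E_q\Psi\le\mathrm{KL}+\log\mathbb E_pe^\Psi.$$

**F4. Gaussians.** Let $z\sim N(0,I_n)$. If $f$ is locally Lipschitz with $\mathrm df\in L^2$, and $F=\mathbb E\,\mathrm df$, the Poincaré inequality and Stein's identity give
$$\mathbb E|f-\mathbb Ef-Fz|^2\le\mathbb E\|\mathrm df-F\|_F^2,\qquad \|F\|_F^2\le\mathbb E|f-\mathbb Ef|^2.$$
A polynomial $Q$ of degree at most two satisfies $\|Q\|_4\le3\|Q\|_2$. By Carbery and Wright (2001), it also satisfies $\Pr(|Q|<t\|Q\|_2)\le C\sqrt t$, with $C$ absolute.

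## Appendix B. Proofs

Let $K'\subset\mathcal M$ be a compact set containing all minimizing geodesics between points of $K$. Since the errors are at most one, we may assume that $\sigma$ is small. Constants $c,C>0$ may change from line to line.

### B.1 Consequences of a small deficit

Put $\phi(x)=(2\pi\sigma^2)^{-k/2}e^{-|x|^2/2\sigma^2}$.

**Lemma B.1.** There is a constant $C_0$ such that, for all $y\in\mathbb R^D$,
$$\int_{\mathcal X}\phi(x-y)e^{|x-y|^2/4\sigma^2}dx\le C,\qquad \mathcal I(y):=e^{-C_0\sigma^2}\!\int_{\mathcal X}\phi(x-y)\,dx\le e^{-\operatorname{dist}(y,\mathcal X)^2/4\sigma^2}.\tag{2}$$
For $x\in\mathcal X$ in a fixed small neighbourhood of $K'$,
$$\log\rho(x)=-\frac{k-d}2\log(2\pi\sigma^2)+\log\rho_0(\pi x)-\frac{h(x)^2}{2\sigma^2}+O(\sigma+h(x)).\tag{3}$$

*Proof.* For $s=\sigma$, (2) is immediate, so let $s=0$. By A2, $\int_{\mathcal M}e^{-|x-y|^2/8\sigma^2}dx\le C\sigma^d$. This gives the first bound. Writing $h=h(y)$, it also shows that the region $|x-y|\ge\varrho$ contributes at most $Ce^{-\varrho^2/8\sigma^2}e^{-h^2/4\sigma^2}$ to $\int\phi$.

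The remaining region is empty unless $h<\varrho$, in which case it lies in the graph at $\pi y$. There the area element is $1+O(|t|^2)$, and
$$|x-y|^2=h^2+|t|^2(1+O(h))+|\psi(t)|^2.\tag{4}$$
For small enough $\varrho$, this region contributes at most $e^{Ch+C\sigma^2-h^2/2\sigma^2}$. Now use $Ch\le h^2/4\sigma^2+C^2\sigma^2$.

Equation (3) is trivial for $s=0$. For $s=\sigma$, split the convolution defining $\rho(x)$ in the same way. On the graph, use (4) and $\rho_0=\rho_0(\pi x)(1+O(|t|))$, and integrate the Gaussian in $t$. The far part is at most $(2\pi\sigma^2)^{-D/2}e^{-\varrho^2/2\sigma^2}$, which is negligible when $h(x)\le\varrho/4$. ∎

For $x\in\mathbb R^D$, define
$$p(x)=e^{-C_0\sigma^2}\int\phi(x-f)\,dP_Z,\qquad p_x(dz)\propto\phi(x-f(z))P_Z(dz).$$
On $\mathcal X$, put
$$a=\ell+\log\rho+C_0\sigma^2,\qquad b=\log(p/\rho),\qquad g=a+b=\mathrm{KL}(q_x\|p_x)\ge0.$$
These functions are evaluated at $X$ inside expectations. By (2), $\mathbb Ee^{-a}\le\mathbb Ee^b\le1$. Hence $\Delta\ge-C_0\sigma^2$, and
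$$\varepsilon:=\sigma^2+1-\mathbb Ee^{-a/2}\quad\text{satisfies}\quad\sigma^2\le\varepsilon\le\Delta_++C\sigma^2.$$
We prove Theorems 1 and 2 with $\varepsilon/\sigma$ in place of $\Delta_+/\sigma+\sigma$, and we may assume that this ratio is small. Put $\mu=\varepsilon^{1/4}$, so that $\sigma\le\mu^2\le\varepsilon/\sigma$.

Define
$$\delta=\min\{1,b^2+g\},\qquad v(x)^2=1+\sigma^{-2}\mathbb E_{q_x}|x-f|^2,\qquad G=\{\delta\le c_1,\ \sigma v\le1\}.$$
The set $G$ consists of the good observations. The constant $c_1\in(0,1)$ is fixed after Lemma B.4.

**Lemma B.2.** We have
$$\mathbb E[\delta+b_+^2]\le C\varepsilon,\qquad \mathbb E[1_Gv^4]\le C,\qquad \Pr(X\notin G)\le C\varepsilon,$$
$$\mathbb E\big[1_G\,\mathbb E_{q_X}\operatorname{dist}(f,\mathcal X)^2\big]\le C\sigma^2\varepsilon.$$

*Proof.* Since $\mathbb Ee^b\le1$ and $-a=b-g$,
$$2\varepsilon\ge\mathbb E\big[(1-e^{b/2})^2+2e^{b/2}(1-e^{-g/2})\big].\tag{5}$$
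The integrand is at least $c(\delta+b_+^2)$, which proves the first bound.

On $\{\delta<1\}$ we have $g,|b|<1$. Apply F3 with $\Psi=|x-f|^2/4\sigma^2$, and then (2):
$$\mathbb E[1_{\{\delta<1\}}e^{v^2/4}]\le C\,\mathbb E[e^b\,\mathbb E_{p_X}e^\Psi]\le C.$$
This proves the second bound. The third follows by Markov's inequality.

Finally, take $\Psi=\operatorname{dist}(f,\mathcal X)^2/4\sigma^2$. On $G$, F3 gives $\mathbb E_{q_x}\Psi\le\delta+Ce^b\,\mathbb E_{p_x}(e^\Psi-1)$. By (2),
$$\mathbb E[e^b\,\mathbb E_{p_X}(e^\Psi-1)]=\int(e^\Psi-1)\,\mathcal I(f)\,dP_Z\le1-\int\mathcal I(f)\,dP_Z=1-\mathbb Ee^b.$$
This is at most $2\varepsilon$, because $\mathbb Ee^b\ge(\mathbb Ee^{-a/2})^2\ge(1-\varepsilon)^2$. ∎

Write $R(x)=\bar f(q_x)$ for the reconstruction and $r(x)=R(x)-\pi x$ for its error. On $G$ we have $|R(x)-x|\le1$. Evaluating the ELBO at an arbitrary $x'\in\mathbb R^D$ with the code $q_x$ of a point $x\in G$ gives
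$$\log p(x')\ge\log\rho(x)-a(x)+\frac{\langle x'-x,R(x)-x\rangle}{\sigma^2}-\frac{|x'-x|^2}{2\sigma^2}.\tag{6}$$

**Lemma B.3 (reconstruction below the noise level).** Let $U=\{x\in\mathcal X:\operatorname{dist}(x,K')\le\sigma/\mu\}$. Then
$$\mathbb E[1_{G\cap U}|r|^2]\le C\sigma^2\sqrt\varepsilon.$$

*Proof.* Take $x\in G\cap U$ and a unit vector $\nu\in T_x\mathcal X$. Let $x'=\exp_x(\mu\sigma\nu)$ in $\mathcal X$, so that $x'=x+\mu\sigma\nu+O(\mu^2\sigma^2)$. By (3) and F1,
$$\log\rho(x')-\log\rho(x)=-\frac\mu\sigma\langle\nu,x-\pi x\rangle+O(\mu^2+h(x)).$$
The right side is bounded, so $\rho(x)\le C\rho(x')$. Substituting the display into (6) gives
$$\frac\mu\sigma\langle\nu,r(x)\rangle\le a(x)+b(x')+C(\mu^2+h(x)).$$

Take positive parts, square, average over $\nu$, and integrate against $\rho$ on $G\cap U$. On the right, $a^2\le2\delta$ on $G$, and $\mathbb Eh(X)^2\le C\sigma^2$. The term $b_+(x')^2$ contributes at most $C\,\mathbb Eb_+^2$, by F2 and $\rho(x)\le C\rho(x')$. If $\Pi$ denotes the projection onto $T_x\mathcal X$, we obtain
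$$\frac{\mu^2}{2k\sigma^2}\,\mathbb E[1_{G\cap U}|\Pi r|^2]\le C\varepsilon.$$
This proves the lemma for $s=\sigma$.

For $s=0$, the normal component remains. For any $y\in\mathbb R^D$ we have $|\pi y-x|\le2|y-x|$, so F1 gives $|(I-\Pi)(y-x)|\le h(y)+2|y-x|^2/\tau$. Averaging over $y=f(z)$ with $z\sim q_x$ gives
$$|(I-\Pi)r|^2\le2\,\mathbb E_{q_x}h(f)^2+C\sigma^4v^4.$$
Lemma B.2 completes the proof. ∎

### B.2 A chain of overlapping posteriors

Let $L=d_{\mathcal M}(Y,Y')$. Let $\gamma:[0,1]\to\mathcal M$ be the almost surely unique minimizing geodesic from $Y$ to $Y'$, with constant speed. Join $X$ to $X'$ by
$$x(t)=\gamma(t)+s\big(\cos(\tfrac{\pi t}2)\,\xi+\sin(\tfrac{\pi t}2)\,\xi'\big).$$

We need a form of the segment inequality of Cheeger and Colding (1996). For every $t$ and every $\Psi\ge0$,
$$\begin{aligned}\mathbb E[1_{\{Y,Y'\in K\}}(1+L^{-1})\Psi(\gamma(t))]&\le C\,\mathbb E\Psi(Y),\\ \mathbb E[1_{\{Y,Y'\in K\}}(1+L^{-1})\Psi(x(t))]&\le C\,\mathbb E\Psi(X).\end{aligned}\tag{7}$$
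To prove this, write $Y'$ in polar coordinates around $Y$. By both parts of F2, the first expectation is at most
$$C\int_0^{\operatorname{diam}K}L^{d-2}\,dL\int_{K'}\Psi,$$
where the diameter is intrinsic. The first integral is finite because $d\ge2$, and $\rho_0\ge c$ on $K'$. This gives the first line of (7). The second follows because the noise in $x(t)$ is $N(0,s^2I)$ and independent of $\gamma$.

Choose $\lambda\in(0,1]$, and set
$$J=\lceil1/(\lambda\sigma)\rceil,\qquad x_j=x(j/J),\qquad \Xi=s(|\xi|+|\xi'|).$$
A subscript $j$ denotes evaluation at $x_j$. Let $\mathcal E$ be the event that $Y,Y'\in K$, that $\Xi\le\sigma/\mu$, and that $x_j\in G$ for $j=0,\frac12,1,\dots,J$. By (7), Lemma B.2 and $\mathbb E\Xi^2\le C\sigma^2$,
$$\Pr(Y,Y'\in K,\ \mathcal E^c)\le\frac{C\varepsilon}{\lambda\sigma}.\tag{8}$$
On $\mathcal E$, the path $x(t)$ stays in $U$ and $|\dot x|+|\ddot x|\le C$.

**Lemma B.4.** On $\mathcal E$, for each integer $0\le j<J$,
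$$H^2(q_j,q_{j+1})\le C\Big(\lambda^2+\sigma+\Xi+\sqrt{\delta_j}+\sqrt{\delta_{j+1/2}}+\sqrt{\delta_{j+1}}\Big).$$
The constant does not depend on $c_1$ or $\lambda$.

*Proof.* Put $\bar x=(x_j+x_{j+1})/2$. Completing the square shows that the exact posteriors satisfy
$$\int\sqrt{p_{x_j}p_{x_{j+1}}}=e^{-|x_{j+1}-x_j|^2/8\sigma^2}\frac{p(\bar x)}{\sqrt{p(x_j)p(x_{j+1})}}.$$
Since $|\bar x-x_{j+1/2}|\le C\lambda^2\sigma^2$, (6) gives
$$\log p(\bar x)\ge\log\rho(x_{j+1/2})-a_{j+1/2}-C\lambda^2.$$
The function $h(x(t))^2$ has a bounded second derivative, so (3) gives
$$\log\rho(x_{j+1/2})-\tfrac12\log\rho(x_j)-\tfrac12\log\rho(x_{j+1})\ge-C(\lambda^2+\sigma+\Xi).$$
On $G$ we have $|a|+|b|\le C\sqrt\delta$. Since $H^2(p,p')\le-2\log\int\sqrt{pp'}$, the claimed bound holds for the exact posteriors. It passes to the encoders by the triangle inequality, because $H^2(q_x,p_x)\le g\le\delta$ on $G$. ∎

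We now fix $c_1$ and $\lambda_0$ so small that, for $\lambda\le\lambda_0$, we have $H(q_j,q_{j+1})\le\frac12$ and $|x_{j+1}-x_j|\le\sigma$ on $\mathcal E$. This is possible because $\sigma+\Xi\le2\mu$ is small there.

### B.3 Lifting one step

**Lemma B.5.** Let $x_0,x_1\in G$ satisfy $|x_1-x_0|\le\sigma$ and $H:=H(q_0,q_1)\le\frac12$. For a curve $\mathsf c$, put
$$B(\mathsf c)=\int_0^1|\dot{\mathsf c}-(R_1-R_0)|\,dt.$$
The following hold with absolute constants.

**(a)** There is a path of Gaussians $q_t$ from $q_0$ to $q_1$ with
$$B(\bar f(q_t))\le C\sigma(v_0+v_1)H^2.$$

**(b)** Suppose $f$ is locally Lipschitz. There is a smooth path $z_t$, depending affinely on its starting point $z_0\sim q_0$, such that $z_1\sim q_1$ and
$$\mathbb EB(f(z_t))\le C\sigma(v_0+v_1)\big(w_0+w_1+\sqrt{\delta_0}+\sqrt{\delta_1}\big).$$

*Proof.* All quantities are invariant under affine changes of latent coordinates. We may therefore take $q_0=N(0,I)$ and $q_1=N(m,S)$ with $S=\operatorname{diag}(s_i)$. Then
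$$\sum_i\Big(\frac{m_i^2}{4(1+s_i)}+\frac12\log\frac{1+s_i}{2\sqrt{s_i}}\Big)=-\log(1-H^2/2)\le H^2.$$
All terms are nonnegative, so $c\le s_i\le C$. With $\Omega=S^{-1}-I$, it follows that $|m|+\|\Omega\|_F\le CH$.

Let $q_t\propto q_0^{1-t}q_1^t$. This is $N(m_t,S_t)$, where
$$S_t=(I+t\Omega)^{-1},\qquad m_t=tS_t(I+\Omega)m.$$
By F3, $\int\min(q_0,q_1)\ge\frac12$. The normalizing constant of $q_t$ is thus at least $\frac12$, and
$$q_t\le2(q_0+q_1).\tag{9}$$
Let $Q=\log(q_1/q_0)$. This is a polynomial with quadratic part $-\frac12z^\top\Omega z$, and $\operatorname{Var}_{q_t}Q\le CH^2$.

*(a)* By (9), we may differentiate $\mathsf c(t)=\mathbb E_{q_t}f$ under the integral:
$$\ddot{\mathsf c}=\mathbb E_{q_t}\Big[(f-x_0)\big((Q-\mathbb E_{q_t}Q)^2-\operatorname{Var}_{q_t}Q\big)\Big].$$
Cauchy–Schwarz, F4 and (9) give $|\ddot{\mathsf c}|\le C\sigma(v_0+v_1)H^2$. Since $R_1-R_0=\int\dot{\mathsf c}$, the claim follows.

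*(b)* We may assume that $w_0$ and $w_1$ are finite. Put $F_i=\mathbb E_{q_i}\mathrm df$.

We first show that the two covariances are close. The log-ratio of the exact posteriors is $\sigma^{-2}\langle x_1-x_0,f\rangle$ plus a constant. Hence
$$\tilde Q:=\log\frac{dq_1}{dp_{x_1}}-\log\frac{dq_0}{dp_{x_0}}+\sigma^{-2}\langle x_1-x_0,\,f-R_0-F_0z\rangle$$
differs from $Q$ by an affine function almost everywhere. It is therefore a polynomial with the same quadratic part, and $\|\tilde Q\|_{L^2(q_0)}\ge\|\Omega\|_F/\sqrt2$. By F3 and the Poincaré inequality,
$$\int|\tilde Q|\min(q_0,q_1)\le C(\sqrt{\delta_0}+\sqrt{\delta_1})+w_0.$$
By Carbery–Wright, $|\tilde Q|\ge c\|\tilde Q\|_{L^2(q_0)}$ outside a set of $q_0$-measure at most $\frac14$. The measure $\min(q_0,q_1)$ has mass at least $\frac12$. Therefore
$$\|\Omega\|_F\le C(w_0+\sqrt{\delta_0}+\sqrt{\delta_1}).\tag{10}$$

Next, integrate $\|F_0-F_1\|_F^2\le2\|\mathrm df-F_0\|_F^2+2\|\mathrm df-F_1\|_F^2$ against $\min(q_0,q_1)$. This gives $\|F_0-F_1\|_F\le C\sigma(w_0+w_1)$. By (9),
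$$\mathbb E_{q_t}\|\mathrm df-F_0\|_F^2\le C\sigma^2(w_0+w_1)^2.$$

Set $z_t=m_t+S_t^{1/2}z_0$, so that $z_t\sim q_t$. Differentiating the formulas for $m_t$ and $S_t$ gives
$$\mathbb E|\dot z_t-m|^2\le C\|\Omega\|_F^2,\qquad \mathbb E|\dot z_t|^2\le C.$$
Since $z_t$ has a density, $f$ is differentiable at $z_t$ for almost every $(t,z_0)$. For $\mathsf c(t)=f(z_t)$,
$$\dot{\mathsf c}-F_0m=(\mathrm df(z_t)-F_0)\dot z_t+F_0(\dot z_t-m).$$
By F4, $\|F_0\|_F\le\sigma v_0$. Thus
$$\mathbb E|\dot{\mathsf c}-F_0m|\le C\sigma(w_0+w_1+v_0\|\Omega\|_F).$$
The same bound holds for $|R_1-R_0-F_0m|$, because $R_1-R_0=\mathbb E\int\dot{\mathsf c}$. Now apply (10). ∎

### B.4 Proofs of Theorems 1 and 2

Write $\mathbb E_{\mathcal E}[\,\cdot\,]=\mathbb E[1_{\mathcal E}\,\cdot\,]$. On $\mathcal E$, apply Lemma B.5 to each consecutive pair $x_j,x_{j+1}$. For Theorem 2, use part (a). For Theorem 1, use part (b), starting the first path at $Z$ and each later path where the previous one ends. Conditionally on the data, the $j$th starting point then has law $q_j$. Call the decoded pieces $\mathsf c_j$ and their deviations $B_j$.

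**The polygon of reconstructions.** Put $V_j=R_{j+1}-R_j$ and $T_j=\dot\gamma(j/J)/L$. The derivative of $\pi x(t)-\gamma(t)$ is $O(\Xi)$, so
$$V_j=\frac LJT_j+(r_{j+1}-r_j)+O\Big(\frac{\sigma+\Xi}J\Big).\tag{11}$$
For a unit vector $T$ and $l>0$, we have $|lT+y|\le l+\langle T,y\rangle+|y|^2/2l$. Apply this to (11), and sum the linear terms by parts using $|T_{j+1}-T_j|\le C/J$:
$$\sum_j|V_j|-L\le|r_0|+|r_J|+\frac CJ\sum_j|r_j|+\frac{2J}L\sum_j|r_j|^2+C(\sigma+\Xi).$$
By (7) and Lemma B.3, $\mathbb E_{\mathcal E}[(1+L^{-1})|r_j|^2]\le C\sigma^2\sqrt\varepsilon$. Hence
$$\mathbb E_{\mathcal E}\Big(\sum_j|V_j|-L\Big)_+\le C\sqrt\varepsilon/\lambda^2.\tag{12}$$

**The weighted length.** Let $u_j^*=\max_tu(\mathsf c_j(t))\le1$. Then
$$\operatorname{Len}(\mathsf c_j)\le|V_j|+(1+\kappa)B_j+\kappa u_j^*|V_j|.$$
By (11) and the inequality of arithmetic and geometric means,
$$u_j^*|V_j|\le Cu_j^*/J+J(|r_j|^2+|r_{j+1}|^2).$$
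Since $u$ is 1-Lipschitz,
$$u_j^*\le u(\gamma(j/J))+\Xi+|\mathsf c_j(0)-x_j|+|V_j|+B_j.$$
The conditional mean of $|\mathsf c_j(0)-x_j|$ is at most $\sigma v_j$. So (7) gives $\mathbb E_{\mathcal E}u_j^*\le C(\eta+\sigma)+\mathbb E_{\mathcal E}B_j$. Together with (12),
$$\mathbb E_{\mathcal E}\Big(\sum_j\operatorname{Len}(\mathsf c_j)-L\Big)_+\le C\Big(\eta+\frac{\sqrt\varepsilon}{\lambda^2}+\sum_j\mathbb E_{\mathcal E}B_j\Big).\tag{13}$$

**The lower bound.** On $\{h<\tau/2\}$, put $\Phi(y)=d_{\mathcal M}(Y,\pi y)$. By F1 and A2, this function is $2\Lambda$-Lipschitz. Extend it to $\mathbb R^D$ with the same constant. Inside the tube, its local Lipschitz constant is at most $1+2h/\tau$. By the choice of $\kappa$, the local constant is everywhere at most $1+\kappa\min\{1,h\}$. On the image of the decoder, this is at most $(1+\kappa\eta)(1+\kappa u)$.

Since $\Phi(Y')-\Phi(Y)=L$, every decoded curve $\mathsf c$ between the two codes satisfies
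$$L\le(1+\kappa\eta)\operatorname{Len}(\mathsf c)+2\Lambda\big(|\mathsf c(0)-Y|+|\mathsf c(1)-Y'|\big).$$
The endpoints do not depend on the curve. For either distance $d_*$ between the codes, we conclude that
$$\mathbb E_{\mathcal E}(L-d_*)_+\le C(\eta+\sigma).\tag{14}$$

**Conclusion of Theorem 1.** Take $\lambda=\lambda_0$. Lemmas B.2 and B.5(b), (7) and Cauchy–Schwarz give
$$\sum_j\mathbb E_{\mathcal E}B_j\le C(W+\sqrt\varepsilon).$$
The lifted path ends at a draw from $q_{X'}$ that is conditionally independent of $Z'$. In whitened coordinates, join these two draws $\zeta,\zeta'$ by $\zeta\cos t+\zeta'\sin t$ for $t\in[0,\pi/2]$. At each time, position and velocity are independent standard Gaussians. By F4, the expected weighted length of this last piece is at most $C\sigma(v_J+w_J)$.

Combining (8), (13) and (14) gives $\operatorname{err}_K(d_f)\le C(\varepsilon/\sigma+W+\eta)$. ∎

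**Conclusion of Theorem 2.** Lemmas B.2, B.4 and B.5(a), (7) and Cauchy–Schwarz give
$$\sum_j\mathbb E_{\mathcal E}B_j\le C(\lambda+\sqrt\varepsilon/\lambda).$$
Since $\sqrt\varepsilon\le\varepsilon/\sigma$, equations (8), (13) and (14) give
$$\operatorname{err}_K(d_{\bar f})\le C\Big(\lambda+\frac{\varepsilon}{\sigma\lambda^2}+\eta\Big).$$
Take $\lambda=(\varepsilon/\sigma)^{1/3}$. ∎

### B.5 Proof of Corollary 3

The function (1) is 1-Lipschitz. Since $K$ is arbitrary, it suffices to show that $\eta\to0$.

By (5) and Cauchy–Schwarz, $\mathbb E|1-e^b|\le C\sqrt\varepsilon$. Also $\mathbb E\,\mathrm{TV}(q_X,p_X)\le\mathbb E\sqrt\delta\le C\sqrt\varepsilon$. The law of $Z$ is therefore within $C\sqrt\varepsilon$, in total variation, of the measure $\mathbb E[e^bp_X]=\mathcal I(f)P_Z\le P_Z$. It follows that it is within $C\sqrt\varepsilon$ of $P_Z$.

By Lemma B.2 and Markov's inequality, $\Pr(|f(Z)-Y|>\mu)\le C\sqrt\varepsilon$. We can thus couple $Y$ with $\tilde Z\sim P_Z$ so that
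$$\Pr(|f(\tilde Z)-Y|>\mu)\le C\sqrt\varepsilon=o(\sqrt\sigma).$$

For small $\sigma$, any ball of model mass at least $\sqrt\sigma$ therefore comes within $\mu$ of $\mathcal M$. This gives $\min\{1,h\}\le u+\mu$ everywhere. Conversely, the model mass of any fixed ball centred on $\mathcal M$ eventually exceeds $\sqrt\sigma$. Hence $u\to0$ pointwise on $\mathcal M$, and $\mathbb Eu(Y)\to0$. ∎

### B.6 Proof of Theorem 4

Put $a'=a+w^2$ and $\varepsilon'=\sigma^2+1-\mathbb Ee^{-a'/2}\ge\varepsilon$. Inequality (5), with $g+w^2$ in place of $g$, gives $\mathbb E\min\{1,w^2\}\le C\varepsilon'$.

In the proof of Theorem 1, add the conditions $w_j\le1$ to $\mathcal E$. By (7), this costs probability at most $C\varepsilon'/\sigma$, and it replaces $W$ by $C\sqrt{\varepsilon'}$. Every model therefore satisfies
$$\operatorname{err}_K(d_f)\le C(\varepsilon'/\sigma+\eta).\tag{15}$$

We now use the argument of Barron and Cover (1991). For fixed $\theta$,
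$$\mathbb E\exp\Big(-\tfrac12\sum_ia'_\theta(X_i)\Big)=(1-\varepsilon'_\theta+\sigma^2)^N\le e^{-N(\varepsilon'_\theta-\sigma^2)}.$$
Dividing by the right side, summing over $\Theta$ and applying Jensen's inequality gives
$$\mathbb E\Big[N(\varepsilon'_{\hat\theta}-\sigma^2)-\tfrac12\sum_ia'_{\hat\theta}(X_i)\Big]\le\log|\Theta|.$$
The term $\log\rho$ is common to all models, so $\hat\theta$ minimizes $\sum_ia'_\theta(X_i)$. Hence
$$\mathbb E\varepsilon'_{\hat\theta}\le C\sigma^2+\tfrac12\min_\Theta(\Delta_\theta+W_\theta^2)+\frac{\log|\Theta|}N.$$
Substitute this into (15). ∎

### B.7 Proof of Proposition 5

First let $s=0$, and denote the loss by $\ell_0$.

**Case (G).** Take $n=d$, $f=f_0$ and $P_Z=N(0,I_d)$. Encode $y=f_0(z)$ by $N(z,\sigma^2\Gamma^{-1})$, where $\Gamma=\mathrm df_0(z)^\top\mathrm df_0(z)$. Note that $\rho_0(y)$ is the Gaussian density at $z$ divided by $\sqrt{\det\Gamma}$. For $n>d$, add coordinates that the decoder ignores and the encoder draws from the prior.

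**Case (C).** Take $n=D$ and $q_y=N(y,\sigma^2I)$. Let $f$ and $\log\tilde\rho$ be smooth, compactly supported maps that equal $\pi$ and $\log\rho_0\circ\pi$ near $\mathcal M$. Let $\chi$ be smooth, positive off $\mathcal M$, equal to $h^2$ near $\mathcal M$, and equal to $|z|^2$ far away. Use the prior with density proportional to $\tilde\rho\,e^{-\chi/2\sigma^2}$.

In tubular coordinates, the linear term of the volume element is odd. The normalizing constant is therefore $(2\pi\sigma^2)^{(D-d)/2}(1+O(\sigma^2))$. Moreover, $\mathbb E_{q_y}\chi=(D-d)\sigma^2+O(\sigma^4)$.

**The loss.** In both cases, Taylor expansion and the vanishing of odd Gaussian moments give, uniformly in $y$,
$$\mathrm{KL}(q_y\|P_Z)=-\log\rho_0(y)-\tfrac d2\log(2\pi e\sigma^2)+O(\sigma^2),\qquad \mathbb E_{q_y}|f-y|^2=d\sigma^2+O(\sigma^4).$$
Thus $\ell_0=-\log\rho_0+O(\sigma^2)$. The same expansion gives $w=O(\sigma)$ and $R(y)=y+\sigma^2\alpha(y)+O(\sigma^3)$, with $\alpha$ bounded and Lipschitz.

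**Noisy data.** For $s=\sigma$, encode $x$ by $q_{\pi x}$. The bound on $w$ is unchanged, and
$$\ell(x)=\ell_0(\pi x)+\tfrac{D-d}2\log(2\pi\sigma^2)+\frac{h(x)^2}{2\sigma^2}-\langle x-\pi x,\alpha(\pi x)\rangle+O(\sigma h(x)).$$
In both cases, $\pi$ has bounded derivatives on a uniform tube, and $|\pi X-Y|\le2\sigma|\xi|$ always holds. Hence
$$\pi X=Y+\sigma\Pi_Y\xi+\tfrac{\sigma^2}2\mathrm d^2\pi_Y(\xi,\xi)+O(\sigma^3|\xi|^3),$$
where $\Pi_Y$ projects onto $T_Y\mathcal M$. In case (G), the first two derivatives of $\log\rho_0$ grow at most linearly, so they are integrable. Write $\operatorname{Ent}$ for differential entropy. Since odd moments vanish,
$$\mathbb E\ell(X)=\operatorname{Ent}(Y)+\tfrac{D-d}2\log(2\pi e\sigma^2)+O(\sigma^2),\qquad \mathbb E|\pi X-Y|^2=d\sigma^2+O(\sigma^4).$$

It remains to bound $\operatorname{Ent}(X)$ from below. Apply $\Delta\ge-C_0\sigma^2$ to the noise-free data $Y$, with encoder $N(y,\sigma^2I)$, decoder $\pi$, and the law of $X$ as prior. This bounds the mutual information:
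$$I(Y;X)\ge\operatorname{Ent}(Y)-\tfrac d2\log(2\pi e\sigma^2)-C\sigma^2.$$
Since $\operatorname{Ent}(X)=I(Y;X)+\frac D2\log(2\pi e\sigma^2)$, we obtain $\Delta=\mathbb E\ell(X)-\operatorname{Ent}(X)=O(\sigma^2)$. ∎

### B.8 Proof of Proposition 6

**Tears.** Start from the model for case (C). After a rigid motion, the coordinate $y_1$ takes both signs on $\mathcal M$ and has $0$ as a regular value. Add a latent coordinate $t$, and use the encoder
$$q_{\pi x}\otimes N\big(1_{\{(\pi x)_1>0\}},\sigma^2\big).$$
Under the new prior, $z$ keeps its law. Given $z$, draw $t$ from $N(1,\sigma^2)$ with probability $(1+e^{-z_1/\sigma})^{-1}$, and otherwise from $N(0,\sigma^2)$.

Bound this mixture from below by the component that matches the encoder, and use $\log(1+x)\le x$. The expected KL term increases by at most
$$e^{1/2}\,\mathbb Ee^{-|(\pi X)_1|/\sigma}\le C\,\mathbb Ee^{-|Y_1|/\sigma}\le C\sigma.$$
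The first inequality uses $|\pi X-Y|\le2\sigma|\xi|$. The second holds because $Y_1$ has a bounded density near $0$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, zero within $\frac15$ of $\{0,1\}$, and one at distance at least $\frac14$ from this set. Use the decoder $f(z)+A\beta(t)e_1$, where $A$ is any fixed positive constant. Under both the encoder and the prior, $\beta(t)\ne0$ has conditional probability at most $e^{-c/\sigma^2}$. Hence $\Delta=O(\sigma)$ and $W=O(\sigma)$. The new model density is at least $1-e^{-c/\sigma^2}$ times the old one, so the likelihood deficit remains $O(\sigma^2)$.

A fixed positive fraction of pairs is encoded near $t=0$ and $t=1$, respectively. A latent path between such codes crosses $t=\frac12$, where $\beta=1$. A path of Gaussians contains a member whose $t$-mean is $\frac12$. This member gives $[\frac14,\frac34]$ at least as much mass as either adjacent interval of the same length, so it has $\mathbb E\beta\ge\frac13$. Both distances are therefore at least $A/3-2\sup|f|-o(1)$, for every $u$.

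**Wrinkles.** Let $Y$ be standard Gaussian on $\mathbb R^2\times\{0\}\subset\mathbb R^4$. Keep the prior and encoder of case (G), take $u=0$, and use
$$f(z)=\big(z_1,\ z_2,\ \sigma^2\cos(z_1/\sigma^2),\ \sigma^2\sin(z_1/\sigma^2)\big).$$
The encoder does not depend on the normal noise, so the expected loss increases by exactly $\sigma^2/2$. Also $\eta=\sigma^2$. The pullback metric is $2\,dz_1^2+dz_2^2$, whereas the true metric is $dz_1^2+dz_2^2$. Take $K$ to be a disc.

**Shortcuts.** Let $\mathcal M$ be the unit sphere in $\mathbb R^3$. In case (C), choose $f$ to map each radius of the unit ball monotonically onto itself. With $u=0$, any two codes near the sphere can be joined through the origin with decoded length at most $2$. A positive fraction of pairs has true distance greater than $3$. ∎
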